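\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,mathtools,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Bx}{Box}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\EE{\mathcal{E}}
\def\e{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Best Binary Inputs for Sparse Neural Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Threshold neurons with $n$ Gaussian inputs can store $K$ random targets of small density $q$ once $n$ exceeds $2Kq\log(K/n)$. We ask how far this phase transition can be moved if the inputs are binary and their distribution is ours to choose. For inputs with at most $pn$ active units, we prove that the best distribution has its transition at
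$$
n=2Kq\,\max\Big\{1,\ \frac{\log(1/q)}{\log(pKq)}\Big\}
$$
whenever $q\to0$ and $pKq\to\infty$. In particular, binary inputs are as good as arbitrary real inputs up to $K=n^2$, and the exponent $2$ is sharp. A synapse can hold $\frac12\log_2 n$ bits, against $0.72$ bits for Gaussian inputs, and the perceptron rule finds the weights in time polynomial in $K$. The proofs use cyclic polytopes and lines in a finite plane.
\end{abstract}

\maketitle

\section{Introduction}

The number of associations that a neuron can store depends on how its inputs are represented. In capacity theory the inputs are usually drawn from a standard distribution. In a layered system, however, they are produced by an earlier layer of binary neurons, which could in principle use any code. Here we determine how much the best code can achieve when the targets are sparse.

\subsection{Random Inputs}
For balanced random targets the code hardly matters. By Cover's theorem \cite{cover}, all inputs in general position give a capacity of two bits per synapse, and no inputs give more. For random inputs and targets of density $q\to0$, Gardner's calculation \cite{gardner} gives $1/(2\log2)\approx0.72$ bits per synapse.

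Baldi and Vershynin \cite{BV}, building on work of Donoho and Tanner \cite{DT}, proved the corresponding phase transition: with Gaussian inputs, $K$ associations become realizable at
\begin{equation}\label{eq:gauss}
n=2Kq\log(K/n).
\end{equation}
They also gave sufficient conditions of a similar form for sub-gaussian and sparse Bernoulli inputs, and pointed out that training capacity depends on the distribution of the data. The same kind of logarithm appears in the neighborliness of random $\pm1$ polytopes \cite{MPT}, in the recovery of nonnegative vectors from random binary measurements \cite{KJ}, and in the recent sharp threshold for linear associative memories \cite{BKNLL}.

\subsection{Designed Inputs}
Real inputs can avoid the logarithm. Any $n/2$ vertices of a cyclic polytope in $\R^n$ span a face, however many vertices there are \cite{gale}. (For centrally symmetric polytopes the logarithm returns \cite{LN}.) The margins of such low-dimensional real representations have recently been studied in information retrieval \cite{BBKP}. On the hypercube, Castillo and Ferroni \cite{CF} have designed polytopes with almost $n!$ facets. Having many faces, however, does not make a typical set of vertices separable.

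The closest results for binary vectors concern coin weighing, or pooled data \cite{ER,lindstrom,CM}. There one must identify an $s$-element subset of $K$ binary vectors from its sum. For a random subset with $s=K^\theta$, this becomes possible in dimension
\begin{equation}\label{eq:coins}
n=\frac{2s\log(K/s)}{\log s},
\end{equation}
see \cite{djackov,FL}. Hahn-Klimroth and M\"uller \cite{HM} came within a constant factor of \eqref{eq:coins} with an efficient sequential decoder. A neuron needs more than identifiability, since the subset has to be cut off by a single hyperplane.

Our goal is to optimize the transition \eqref{eq:gauss} over all binary input distributions of a given sparsity. We show that there are exactly two obstructions, one from convexity and one from counting sums, and we construct a code that attains the stronger of the two, including the leading constant.

\section{Basic Framework and Notation}

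Logarithms are natural, $[K]=\{1,\ldots,K\}$, and $C$ denotes an absolute constant that may change from line to line. The norm $\|D\|$ of a linear map is its $\ell_1\to\ell_1$ operator norm.

\subsection{Input and Target Models}
We call $x\in\{0,1\}^n$ {\em $p$-sparse} if it has at most $pn$ ones. Here $p\in(0,1]$, and $p=1$ imposes no restriction. The inputs $x_1,\ldots,x_K$ are independent samples from a distribution on $p$-sparse vectors. The targets $y_1,\ldots,y_K\in\{0,1\}^m$ have i.i.d.\ Bernoulli$(q)$ coordinates and are independent of the inputs. The data are {\em realizable} if some linear threshold map $F(x)=h(Wx-w_0)$, where $h$ is the Heaviside function, satisfies $F(x_k)=y_k$ for all $k$.

\subsection{Separable and Exposed Sets}
Given $S\subset[K]$, we call the points $x_k$ with $k\in S$ white and the others black. The set $S$ is {\em separable} if some affine function is positive on the white points and negative on the black points. The data are realizable exactly when all $m$ sets $\{k: y_k(i)=1\}$ are separable. We will establish a stronger property.

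\begin{definition}[Exposed sets]
A set $S$ is {\em $\Gamma$-exposed} for the vectors $(x_k)$ if
$$
\|v\|_1\le\Gamma\,\Big\|\sum_k v_kx_k\Big\|_1
\quad\text{for every $v$ such that $v_k\ge0$ for all $k\notin S$.}
$$
\end{definition}

Take for $v$ a probability vector on the black points minus a probability vector on the white points. We see that the two convex hulls are at $\ell_1$ distance at least $2/\Gamma$. Thus an exposed set is separable, with margin $1/\Gamma$ and weights in $[-1,1]$.

\subsection{Obstacle}
It is tempting to start with a good configuration of integer points and to write their coordinates in base two. But a coordinate of size $R$ then occupies $\log_2R$ input units, and the logarithm that we hoped to save comes back.

\subsection{Resolution}
A neuron sees its inputs only through linear functionals. So it is enough that the integer points be a {\em linear image} of binary points. For the sparse integer vectors that we need, this is much cheaper than base two: one binary coordinate can replace an integer coordinate of size nearly $\sqrt{ps}$, where $s\approx Kq$ is the number of white points. Our integer configuration spends two coordinates of size about $\sqrt{K/s}$ on each white point. Their ratio distinguishes it from the black points nearby. Comparing the two sizes gives the formula in the abstract.

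\section{Phase Transition}

\begin{question}\label{q}
For which $n,m,K,p,q$ is there a distribution on the $p$-sparse vectors of $\{0,1\}^n$ under which the data are realizable with high probability?
\end{question}

The answer is expressed through the quantity
$$
\nu(K,s,p)\coloneqq 2s\,\max\Big\{1,\ \frac{\log(K/s)}{\log(ps)}\Big\}.
$$

\begin{theorem}[Phase transition for the best inputs]\label{thm:main}
Let $\e\in(0,1)$ be fixed, and let $m,K,p,q$ be functions of $n\to\infty$ such that $q\to0$, $pKq\to\infty$, and $\log m=o\big(Kq/\log(pKq)\big)$.
\begin{enumerate}[1.]
\item If $n>(1+\e)\,\nu(K,Kq,p)$, there is a distribution on $p$-sparse vectors such that, with probability $1-o(1)$, the data are realizable and the perceptron rule realizes them after at most $K^C$ updates per neuron.
\item If $n<(1-\e)\,\nu(K,Kq,p)$, then for every such distribution, and even for every deterministic choice of $p$-sparse inputs, the data are realizable with probability $o(1)$.
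\end{enumerate}
\end{theorem}

Some special cases show how this compares with \eqref{eq:gauss}.
\begin{enumerate}
\item Let $K=n^{1+\alpha}$ with $\alpha>0$, and $p=1$. The critical density is $q=1/(2\max\{1,\alpha\}\,n^{\alpha})$, while for Gaussian inputs it is $q=1/(2\alpha n^\alpha\log n)$. At $K=n^2$ the two values are $1/(2n)$ and $1/(2n\log n)$.
\item If instead $p=n^{-\beta}$ with $0\le\beta<1$, the transition is at $Kq=\frac n2\min\{1,(1-\beta)/\alpha\}$. Input sparsity is therefore free exactly when $\alpha+\beta\le1$.
\item The targets of one neuron have entropy $(1+o(1))Kq\log_2(1/q)$. At the transition, each synapse therefore holds
$$
\Big(\frac12+o(1)\Big)\log_2\min\Big\{\frac1q,\ pKq\Big\}
$$
bits. In the first example with $\alpha\ge1$, this is $(\frac12+o(1))\log_2n$.
\end{enumerate}

Theorem~\ref{thm:main} follows from two results about a single neuron. In both, $\e\in(0,1)$ is fixed, $s$ is an integer, and the parameters vary so that $ps\to\infty$ and $K/s\to\infty$.

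\begin{theorem}[An optimal code]\label{thm:code}
If $n\ge(1+\e)\nu(K,s,p)$, there is a distribution on $p$-sparse vectors, using at most $4K$ of the coordinates, whose independent samples $x_1,\ldots,x_K$ have the following property. There is an event $\EE$ of probability $1-o(1)$ on which all singletons are $K^C$-exposed, and for every fixed $S\subset[K]$ with $|S|\le s$,
$$
\P\big\{\EE\text{ holds and $S$ is not $K^C$-exposed}\big\}\le2\exp\Big(-\frac{c(\e)\,s}{\log(ps)}\Big),
$$
where $c(\e)>0$.
\end{theorem}

\begin{theorem}[Few separable sets]\label{thm:few}
Uniformly over the inputs, only a fraction $o(1)$ of the $s$-element subsets of $[K]$ are separable in each of the following cases:
\begin{enumerate}[1.]
\item the inputs are arbitrary vectors in $\R^n$ and $n\le(1-\e)\,2s$;
\item the inputs are $p$-sparse and $n\le(1-\e)\,2s\log(K/s)/\log(ps)$.
\end{enumerate}
\end{theorem}

The first case, together with cyclic polytopes, shows that the best {\em real} inputs have their transition at $n=2Kq$. Thus binary inputs lose nothing to first order when $pKq^2\ge1$.

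Theorem~\ref{thm:code} is our main contribution, and it is proved in Sections~\ref{s:integers} and~\ref{s:code}. Theorem~\ref{thm:few} adapts classical counting arguments and is proved in Appendix~\ref{a:few}.

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
Let $s=\lceil(1+\e/4)Kq\rceil$. For large $n$ we have $n\ge(1+\e/2)\nu(K,s,p)$, so Theorem~\ref{thm:code} applies. By Chernoff's inequality, a given neuron has more than $s$ white points with probability at most $e^{-c(\e)Kq}$. Condition on the targets and take a union bound over the $m$ neurons, noting that $\EE$ is common to all of them. By the assumption on $m$, all $m$ white sets are $K^C$-exposed with probability $1-o(1)$.

Each neuron then has a separating function with margin $K^{-C}$, at most $4K$ nonzero weights, all in $[-1,1]$, and bias $O(K)$. Novikoff's theorem \cite{novikoff} says that if examples of Euclidean norm at most $A$ are separated with margin $\mu$ by a vector of norm at most $A'$, the perceptron rule makes at most $(AA'/\mu)^2$ updates. Applied to the examples $(x_k,1)$, this gives $K^{C}$ updates.
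\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Condition on the inputs and on the number $s$ of white points of the first neuron. Its white set is then a uniformly random $s$-element set. With probability $1-o(1)$ we have $s=(1+o(1))Kq$, and hence $n\le(1-\e/2)\nu(K,s,p)$. One of the two cases of Theorem~\ref{thm:few} applies.
\end{proof}

\section{Representing Integers by Binary Inputs}\label{s:integers}

Let $\Bx(r,X)\coloneqq\Z^r\cap[-X,X]^r$. Informally, the next result says that for vectors with many blocks, only one of them nonzero, each integer coordinate of size $M^\rho$ costs about $\rho$ binary coordinates. The number $\rho\ge1$ need not be an integer.

\begin{theorem}[Binary representation]\label{thm:binary}
Let $B,r,M$ be positive integers with $M\ge2^{(2r+1)^3}$, let $b>2M$ be a prime, and let $\rho\ge1$. There are an integer $r'\le r\rho+3$ and a linear map
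$$
D:\R^{n_1}\to(\R^r)^B,\qquad n_1=r'b^2\Big\lceil\frac{B}{b^2-2Mb}\Big\rceil,\qquad\|D\|\le r'b^2M^{\rho+4},
$$
with the following property. Every vector that has one block in $\Bx(r,M^\rho)$ and all other blocks zero equals $Dx$ for some $x\in\{0,1\}^{n_1}$ with at most $2Mbr'$ ones.
\end{theorem}

That large integers can be hidden in the row space of a binary matrix is the idea behind the detecting matrices of Lindstr\"om \cite{lindstrom} and Cantor and Mills \cite{CM}. Those constructions lead to triangular systems, in which the coordinates interfere with each other. The following lemma has no such interference.

\begin{lemma}[Stars in a finite plane]\label{lem:star}
Let $b$ be a prime and $1\le J<b$ an integer. There is a linear map $D_0:\R^{b^2}\to\R^{b^2-Jb}$ with $\|D_0\|\le b^2$ such that every vector $te_j$, $t\in\{0,\ldots,J\}$, is the image of a binary vector with at most $Jb$ ones.
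\end{lemma}

\begin{proof}
Index the coordinates by the points of the plane $\F_b^2$ and fix $J$ directions. Let $V$ be the span of the indicators of the $Jb$ lines in these directions, and let $\pi$ be the orthogonal projection onto $V^\perp$. Among the vectors $\pi e_z$, choose a basis $\pi e_{z_1},\pi e_{z_2},\ldots$ of $V^\perp$ of maximal volume. It has at least $b^2-Jb$ elements. Let $-D_0x$ consist of the first $b^2-Jb$ coordinates of $\pi x$ in this basis. By Cramer's rule, the entries of $D_0$ lie in $[-1,1]$.

Take $t$ of the chosen lines through $z_j$. They are disjoint except at $z_j$, so the sum of their indicators minus $te_{z_j}$ is a binary vector $x$ with $t(b-1)$ ones. Since $\pi x=-t\,\pi e_{z_j}$, we have $D_0x=te_j$.
\end{proof}

Rounding $\rho$ up to an integer would spoil the constant in Theorem~\ref{thm:main}. To avoid this, we let neighboring coordinates share digits.

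\begin{lemma}[Shared digits]\label{lem:digits}
For $r,M,\rho$ as in Theorem~\ref{thm:binary}, there are an integer $r''\le r\rho+2$ and a linear map $T:\R^{r''}\to\R^r$ such that $T(\Bx(r'',M))\supset\Bx(r,M^\rho)$ and $\|T\|\le M^{\rho+3}$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_0+\sigma$, where $\rho_0\ge0$ is an integer and $1\le\sigma<2$. Set
$$
j_*=\lceil r\sigma\rceil+1\le2r+1,\qquad X_j=2^{j^2}M^{\sigma r/j}\quad(r\le j\le j_*).
$$
Then $X_r\ge M^\sigma$, all $X_j\le M^3$, and $X_{j_*}\le2^{j_*^2}M^{1-1/j_*}\le M$.

Fix $j<j_*$ and let $A=\lceil X_j^{1/(j+1)}\rceil\ge2$. For $z\in\Bx(j,X_j)$, consider the equations
$$
c_{i-1}+Ac_i=z_i,\qquad i=1,\ldots,j.
$$
Every integer $c_j$ determines an integer solution, and changing $c_j$ by one changes $c_0$ by $\pm A^j$. So there is an integer solution with $|c_0|\le A^j$. Since $|c_i|\le A^j+|c_{i-1}|/2$, all of its entries satisfy
$$
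|c_i|\le2A^j\le2^{j+1}X_j^{j/(j+1)}\le X_{j+1}.
$$
Thus $\Bx(j,X_j)$ lies in the image of $\Bx(j+1,X_{j+1})$ under a linear map of norm at most $1+A\le3M^{3/(r+1)}$. Composing at most $r+1$ such maps, we find that $\Bx(r,M^\sigma)$ lies in the image of $\Bx(j_*,M)$ under a map of norm at most $3^{r+1}M^3\le M^4$.

Finally, expansion in base $M$ writes any vector of $\Bx(r,M^\rho)$ as $\sum_{0\le i<\rho_0}M^iz^{(i)}+M^{\rho_0}z'$, with $z^{(i)}\in\Bx(r,M)$ and $z'\in\Bx(r,M^\sigma)$. Representing $z'$ as above, we use $r\rho_0+j_*\le r\rho+2$ digits in all. The resulting map has norm at most $M^{\rho_0+4}\le M^{\rho+3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Write the nonzero block as $Tc$ using Lemma~\ref{lem:digits}, and put $r'=r''+1$. The vector $(c+M\mathbf 1,1)$ lies in $\{0,\ldots,2M\}^{r'}$, and $c$ is recovered from it by a linear map of norm at most $Mr'$. For each of the $r'$ positions, take $\lceil B/(b^2-2Mb)\rceil$ copies of the map $D_0$ of Lemma~\ref{lem:star} with $J=2M$. These copies supply one output coordinate for each of the $B$ blocks. In each position at most one of these coordinates has to be nonzero, and one star produces it.
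\end{proof}

\section{Constructing the Code}\label{s:code}

We will throw the points into many small buckets. Within a bucket we use points on disjoint edges of a cyclic polytope, suitably scaled and lifted by a convex function. The few buckets where this fails will be handled by a short backup code.

\subsection{One Bucket}
Fix integers $\ell\ge1$ and $P,Q\ge2$. Let $U$ be the set of coprime pairs $u=(u(1),u(2))\in[Q]^2$. The reciprocal squares of the primes sum to less than $1/2$, so $|U|\ge Q^2/2$. Let $\gamma(z)=(1,z,\ldots,z^{2\ell})$. For a {\em slot} $t\in[P]$ and $u\in U$, define
$$
a(t,u)\coloneqq\big(u(1)\gamma(2t-1)+u(2)\gamma(2t),\ H(u)\big)\in\Z^{2\ell+2},
\qquad H(u)\coloneqq\Big\lceil Q^5\,\frac{u(2)^2}{u(1)}\Big\rceil.
$$

\begin{lemma}[One bucket]\label{lem:bucket}
Consider a finite family of pairs $(t_k,u_k)$, possibly with repetitions, and a set $S$ of at most $\ell$ white indices. Assume that the white indices have distinct slots and that no black index has the same pair as a white one. Then $S$ is $(QP^\ell)^C$-exposed for the vectors $a(t_k,u_k)$.
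\end{lemma}

\begin{proof}
Call a quantity {\em moderate} if its absolute value is at most $(QP^\ell)^C$. Let $v\ge0$ outside $S$ and $\|\sum v_ka(t_k,u_k)\|_1\le1$. By homogeneity it suffices to show that $\|v\|_1$ is moderate. For every polynomial $g$ of degree at most $2\ell$ with moderate coefficients,
\begin{equation}\label{eq:poly}
\sum_kv_k\big[u_k(1)\,g(2t_k-1)+u_k(2)\,g(2t_k)\big]\quad\text{is moderate.}
\end{equation}

First take $g(z)=\prod_{k\in S}(z-2t_k+1)(z-2t_k)$. It vanishes at the two nodes $2t-1,2t$ of each white slot and is at least $1$ at all other integers. So the indices outside the white slots, which are all black, have moderate total weight. We may discard them: the norm of $\sum v_ka(t_k,u_k)$ stays moderate, and \eqref{eq:poly} still holds. Next take for $g$ the Lagrange polynomials of the $2|S|$ remaining nodes. Their coefficients are moderate, so
\begin{equation}\label{eq:slot}
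\sum_{k:\,t_k=t}v_ku_k\quad\text{has moderate entries for every white slot $t$.}
\end{equation}

Let $u^*$ be the white pair in slot $t$. Put $\tau=u^*(2)/u^*(1)$, and let $\eta\in[0,1)$ be the rounding error in $H(u^*)$. The linear form
$$
\varphi_t(u)=Q^5\big(2\tau u(2)-\tau^2u(1)\big)+\eta\,u(1)/u^*(1)
$$
has moderate coefficients and equals $H$ at $u^*$. Distinct elements of $U$ are not proportional, so for every other $u\in U$,
$$
H(u)-\varphi_t(u)\ge Q^5\,\frac{\big(u(2)u^*(1)-u(1)u^*(2)\big)^2}{u(1)\,u^*(1)^2}-Q\ge Q^2-Q\ge1.
$$
By \eqref{eq:slot} and the bound on the last coordinate, $\sum_kv_k\big(H(u_k)-\varphi_{t_k}(u_k)\big)$ is moderate. In this sum each white term vanishes and each black term is at least $v_k$. Hence the black weight is moderate. By \eqref{eq:slot}, so is each white coefficient.
\end{proof}

\subsection{A Backup Code}
The backup is a standard expander code \cite{BGIKS,KDXH}. It pays the usual logarithm, but only for a small number of white points. A proof is included in Appendix~\ref{a:backup}.

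\begin{lemma}[Backup code]\label{lem:backup}
Let $s'\in[K]$, $N=2^{18}s'$ and $d=32\lceil\log_2(eK/s')\rceil$. Let $\xi_1,\ldots,\xi_K$ be independent, each a concatenation of $d$ independent uniformly random standard basis vectors of $\R^N$. With probability at least $1-s'/K$, every set of at most $s'$ indices is $(6/d)$-exposed for $(\xi_k)$.
\end{lemma}

\subsection{The Full Code}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $\delta\in(0,1)$ be a small constant depending on $\e$. Write $L=\log(ps)$ and $\nu=\nu(K,s,p)$. Note that $L\to\infty$ and $L\le\log s$. All estimates below are for sufficiently large $L$ and $K/s$.

\medskip
{\bf Step 1. The distribution.}
Set
$$
\ell=\lceil L^{1/4}\rceil,\quad B=\Big\lceil\frac{(1+\delta)s}{\ell}\Big\rceil,\quad P=4^\ell,\quad Q=\big\lceil\sqrt{K/s}\,\big\rceil,\quad s'=\Big\lceil\frac{\delta s}{L}\Big\rceil.
$$
Since $H(u)\le Q^7$, we can replace the last coordinate of $a(t,u)$ by its eight digits in base $Q$. This gives a vector
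$$
\tilde a(t,u)\in\Bx(r,R),\qquad r=2\ell+9,\qquad R=2Q(2P)^{2\ell}.
$$
Choose a prime $b$ between $\sqrt{ps}/L$ and $2\sqrt{ps}/L$, and put
$$
M=\lfloor b/L\rfloor,\qquad\rho=\max\{1,\ \log R/\log M\}.
$$
We have $\log M=(\frac12+o(1))L$ and $r^3=O(L^{3/4})$, so Theorem~\ref{thm:binary} applies.

To sample an input, choose an {\em address} $(j,t,u)\in[B]\times[P]\times U$ uniformly at random. We call $j$ its bucket. Let $x'\in\{0,1\}^{n_1}$ be a fixed preimage, given by Theorem~\ref{thm:binary}, of the vector with $\tilde a(t,u)$ in block $j$ and zeros elsewhere. Independently, draw $\xi\in\{0,1\}^{n_2}$ as in Lemma~\ref{lem:backup}, where $n_2=dN$. The input is $x=(x',\xi)$, padded with zeros.

Let $\EE$ be the event of Lemma~\ref{lem:backup}. It has probability $1-o(1)$, and on it all singletons are exposed by the $\xi$ coordinates alone.

\medskip
{\bf Step 2. Length and sparsity.}
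We have $\log R=\frac12\log(K/s)+O(\sqrt L)$, and so $\rho=(1+o(1))\,\nu/(2s)$. Also $M=o(b)$ and $b^2\le4s/L^2=o(B)$. Therefore
$$
n_1\le(1+o(1))(r\rho+3)B=(1+o(1))\,2\ell\rho B=(1+\delta+o(1))\,\nu.
$$
For the backup code,
$$
n_2\le Cs'\log\frac{eK}{s'}\le\frac{C\delta s}{L}\Big(\log\frac Ks+L\Big)\le C\delta\nu.
$$
We fix $\delta$ so small that $n_1+n_2\le(1+\e)\nu$. This is at most $n$, and also at most $4K$.

The fraction of ones in $x'$ is at most $2Mb/B\le8p\ell/L^3=o(p)$. In $\xi$ it is $1/N\le L/(\delta s)=o(p)$. Hence $x$ is $p$-sparse.

\medskip
{\bf Step 3. Few white points lie in bad buckets.}
Fix $S$ with $|S|\le s$. Let $W_j$ be the number of white points in bucket $j$, and let $Z=\sum_jW_j\mathbf 1_{\{W_j>\ell\}}$. Put $\kappa=\log(1+\delta)$ and define $\theta>0$ by $2\theta=\kappa-\delta/(1+\delta)$. Each $W_j$ is binomial with mean at most $\ell/(1+\delta)$, so
$$
\E e^{\theta W_j}\mathbf 1_{\{W_j>\ell\}}\le e^{-(\kappa-\theta)\ell}\,\E e^{\kappa W_j}\le e^{-(\kappa-\theta)\ell+\delta\ell/(1+\delta)}=e^{-\theta\ell}.
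$$
Occupancy numbers are negatively associated \cite{DR}. Thus the expectation of a product of nonnegative increasing functions of the individual $W_j$ is at most the product of the expectations. Since $L\le\ell^4$, this gives
$$
\E e^{\theta Z}\le\exp(Be^{-\theta\ell})=e^{o(s')},\qquad\text{and so}\qquad\P\{Z\ge s'/2\}\le e^{-\theta s'/4}.
$$

Now reveal all black addresses, and then the white addresses one at a time. Say that a white point {\em clashes} if its address is that of a black point, or if its bucket and slot are those of an earlier white point. Given the past, this has probability at most
$$
\frac{K}{BP|U|}+\frac{s}{BP}\le\frac{3s}{BP}\le3\ell\,4^{-\ell}.
$$
The number $Y$ of clashing points therefore satisfies
$$
\E e^{\ell Y}\le\exp\big(3\ell s(e/4)^\ell\big)=e^{o(s')},\qquad\text{and so}\qquad\P\{\ell Y\ge s'/2\}\le e^{-s'/4}.
$$

Call a bucket {\em good} if it has at most $\ell$ white points and none of them clashes, and {\em bad} otherwise. The bad buckets contain at most $Z+\ell Y$ white points. Except with probability $2\exp(-c(\e)s/L)$, this number is at most $s'$.

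\medskip
{\bf Step 4. Exposing the white set.}
Assume that $\EE$ holds and that the bad buckets contain at most $s'$ white points. Let $v\ge0$ outside $S$ and $\|\sum v_kx_k\|_1\le1$. Split $v=v^{\rm good}+v^{\rm bad}$ according to the buckets.

Apply $D$ to the first $n_1$ coordinates and reassemble the digits of $H$ in each block. This linear map has norm at most $Q^7r'b^2M^{\rho+4}\le K^C$, because $M^\rho=\max\{M,R\}$. Hence
$$
\sum_{j=1}^B\Big\|\sum_{k:\,j_k=j}v_k\,a(t_k,u_k)\Big\|_1\le K^C.
$$
Lemma~\ref{lem:bucket} applies to every good bucket, including those with no white points. Since $QP^\ell\le K^2$, it yields $\|v^{\rm good}\|_1\le K^C$. The vector $v^{\rm bad}$ has at most $s'$ negative entries, so on $\EE$,
$$
\|v^{\rm bad}\|_1\le\frac6d\,\Big\|\sum_kv^{\rm bad}_k\xi_k\Big\|_1\le\frac6d\big(1+d\|v^{\rm good}\|_1\big)\le K^C.
$$
Thus $S$ is $K^C$-exposed.
\end{proof}

\section{Further Results}

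\subsection{Faces of 0/1-Polytopes}
A 0/1-polytope is the convex hull of a subset of $\{0,1\}^n$. The next result shows that such a polytope can have $n^2$ vertices and still be almost as neighborly as a cyclic polytope, as far as typical sets of vertices are concerned.

\begin{corollary}[Typical faces]\label{cor:faces}
Fix $\alpha>0$ and $\e\in(0,1)$. Let $K=\lfloor n^{1+\alpha}\rfloor$ and $s_*=n/(2\max\{1,\alpha\})$.
\begin{enumerate}[1.]
\item There are 0/1-polytopes in $\R^n$ with $K$ vertices in which a fraction $1-o(1)$ of the sets of $\lfloor(1-\e)s_*\rfloor$ vertices are vertex sets of faces.
\item In every 0/1-polytope in $\R^n$ with $K$ vertices, only a fraction $o(1)$ of the sets of $\lfloor(1+\e)s_*\rfloor$ vertices are vertex sets of faces.
\end{enumerate}
\end{corollary}

\begin{proof}
For $s=\lfloor(1\mp\e)s_*\rfloor$ we have $\nu(K,s,1)=(1\mp\e+o(1))n$. The vertex set of a face is separable, so Part 2 follows from Theorem~\ref{thm:few}.

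If $S$ is exposed, the convex hull of the black points misses the linear span of the white points. Some linear functional then vanishes on the white points and is positive on the black points, so $S$ spans a face. Average the bound of Theorem~\ref{thm:code} over $S$. This gives an outcome in $\EE$ for which a fraction $1-o(1)$ of the $s$-element sets are exposed. All singletons are exposed as well, so the $K$ points are distinct vertices.
\end{proof}

\subsection{Pooled Data}
Let $X$ be the matrix with columns $x_k$. The indicator $\mathbf 1_S$ is the only nonnegative solution of $Xz=X\mathbf 1_S$ exactly when $S$ is $\Gamma$-exposed for some finite $\Gamma$. So $\nu(K,s,p)$ is also the sharp threshold for recovering a random $s$-element set by this linear feasibility problem, when each item may enter at most a fraction $p$ of the pools. For $p=1$ and $s\le\sqrt K$, it coincides with the information-theoretic limit \eqref{eq:coins}.

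\section{Conclusion and Open Problems}

When the targets are sparse, the choice of a binary input code can increase the capacity of a neuron by an unbounded factor, and Theorem~\ref{thm:main} gives the optimum to first order. Our error terms decay slowly, and we make no claim about networks of practical size. Several other questions are not settled here.

\subsection{Many Target Neurons}
Our assumption on $m$ is stronger than the condition $Kq\gg\log m$ of \cite{BV} by a factor $\log(pKq)$. Can this factor be removed? More ambitiously, is $(1+o(1))\nu(K,s,1)$ enough to make all $s$-element sets separable at once?

\subsection{Very Sparse Inputs}
If $pKq$ stays bounded, a typical synapse is active in only a bounded number of white patterns, and there is no room for large stars. What is the best code in this regime?

\subsection{Noise and Hebbian Learning}
Our margins are only inverse polynomial in $K$. This suffices for the perceptron rule, and hence for integer weights with $O(\log K)$ bits. It gives no protection against flipped input bits. How much of the gain survives under input noise, or when the weights are set by the simple Hebb rule?

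\appendix

\section{Counting Separable Sets: Proof of Theorem~\ref{thm:few}}\label{a:few}

In both cases we use the bound $\binom Ks\ge(K/s)^s$.

\subsection{Real Inputs}
We follow the sampling method of Clarkson and Shor \cite{CS}. Separable sets stay separable under small perturbations, so we may assume that the points are in general position. Note that $K>n$.

If $S$ is separable, the affine functions that are nonnegative on the white points and nonpositive on the black points form a nonzero pointed polyhedral cone. An extreme ray $f$ of this cone vanishes at exactly $n$ points. The set $S$ consists of the points where $f>0$ and some of these $n$ points. Hence there are at most $2^n\mathcal N$ separable $s$-element sets, where $\mathcal N$ counts the oriented hyperplanes through $n$ points with at most $s$ points on the positive side.

Keep each point independently with probability $1/2$. With probability at least $2^{-n-s}$, a given such hyperplane keeps its $n$ points and loses all points on its positive side. It then supports a facet of the convex hull of the kept points. (If exactly $n$ points are kept, we count two facets.) By the upper bound theorem \cite{mcmullen}, an $n$-dimensional polytope with at most $K$ vertices has at most $2\binom Kj$ facets, where $j=\lfloor n/2\rfloor$. Taking expectations gives $\mathcal N\le2^{n+s+1}\binom Kj$.

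Finally, $\binom Kj\le(K/s)^js^j/j!\le e^s(K/s)^{(1-\e)s}$. The fraction of separable sets is thus at most $\big(C(s/K)^\e\big)^s=o(1)$.

\subsection{Binary Inputs}
We combine Chow's uniqueness argument \cite{chow} with the variance count of Erd\H os and R\'enyi \cite{ER}. Let $\Sigma(S)=\sum_{k\in S}x_k\in\Z^n$. If $f$ separates $S$, then $S$ is the unique maximizer of $\sum_{k\in S'}f(x_k)$ among $s$-element sets $S'$. This sum depends only on $\Sigma(S')$. So $\Sigma$ is injective on separable $s$-element sets.

Let $S$ be uniformly random. Sampling without replacement has no larger variance than sampling with replacement, so $\E\|\Sigma-\E\Sigma\|_2^2\le spn$. Put $L=\log(ps)$. By Markov's inequality, with probability at least $1-1/L$ the vector $\Sigma$ lies in a fixed ball of radius $\sqrt{Lspn}$. The unit cubes centered at the integer points of this ball lie in the concentric ball of twice the radius. Comparing volumes, there are at most $(CLps)^{n/2}$ such points. The fraction of separable sets is therefore at most
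$$
\frac1L+(ps)^{(1+o(1))n/2}\Big(\frac sK\Big)^s\le\frac1L+\Big(\frac sK\Big)^{(\e-o(1))s}=o(1).
$$
This proves Theorem~\ref{thm:few}. \qed

\section{The Backup Code: Proof of Lemma~\ref{lem:backup}}\label{a:backup}

The argument is that of \cite{BGIKS}. Call the $dN$ coordinates {\em cells}. The {\em excess} of a set $I\subset[K]$ is $d|I|$ minus the number of cells occupied by the vectors $\xi_k$, $k\in I$.

Let $|I|=t\le2s'$ and reveal the $dt$ ones in turn. Each lands in an occupied cell with conditional probability at most $t/N$. So the excess is larger than $dt/16$ with probability at most $2^{dt}(t/N)^{dt/16}$. The probability that this happens for some $I$ with $|I|\le2s'$ is at most
$$
\sum_{t=1}^{2s'}\Big[\frac{eK}{t}\Big(\frac{t}{4s'}\Big)^{d/16}\Big]^t\le\sum_{t\ge1}\Big(\frac{s'}{2eK}\Big)^t\le\frac{s'}K,
$$
because the expression in brackets increases with $t$. Assume from now on that it does not happen.

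Let $v$ have at most $s'$ negative entries, and put $\omega=\frac1d\|\sum v_k\xi_k\|_1$. Order the indices so that $|v_1|\ge|v_2|\ge\cdots$. Summing all coordinates of $\sum v_k\xi_k$ gives $|\sum v_k|\le\omega$. The negative entries of $v$ thus have total absolute value at least $(\|v\|_1-\omega)/2$, and so
\begin{equation}\label{eq:head}
\sum_{k\le s'}|v_k|\ge\frac{\|v\|_1-\omega}{2}.
\end{equation}

Let $r_k$ be the number of cells that $\xi_k$ shares with the vectors $\xi_{k'}$ for $k'<k$ and $k'\le s'$. For $t\le s'$, the sum $\sum_{k\le t}r_k$ is the excess of $[t]$. For $t>s'$, cover $[t]$ by at most $t/s'$ sets, each containing $[s']$ and having at most $2s'$ elements. The sum of the $r_k$ over each such set is at most its excess. In both cases $\sum_{k\le t}r_k\le dt/8$, and summation by parts gives $\sum_kr_k|v_k|\le\frac d8\|v\|_1$.

In each cell occupied by $[s']$, the absolute value of $\sum v_k\xi_k$ is at least that of the first coefficient contributing to the cell, minus those of the later ones. Summing over these cells,
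$$
d\omega\ge\sum_{k\le s'}(d-r_k)|v_k|-\sum_kr_k|v_k|\ge d\sum_{k\le s'}|v_k|-\frac d4\|v\|_1.
$$
Together with \eqref{eq:head}, this gives $\|v\|_1\le6\omega$. \qed

\end{document}
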